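# A short proof of a 1.62 guarantee for metric fault tolerant facility location with equal connectivity requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric fault tolerant facility location problem with equal connectivity requirements, each demand point must be served by $r$ distinct open facilities. Bumb and Kern gave a 1.85-approximation algorithm for it, consisting of a primal-dual phase and a greedy improvement phase. We give a short, self-contained proof that the factor 1.62, and hence 1.85, is achieved for every $r$ by a deterministic algorithm with a single phase. The algorithm is the greedy algorithm of Jain, Mahdian and Saberi, run with scaled opening costs. The proof adds two linear inequalities. It uses no duality, no factor-revealing linear program and no improvement phase.

*Key words:* Approximation algorithms, Facility location, Fault tolerance, Greedy algorithms

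## 1 Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the opening costs plus the distances from the demand points to their nearest open facilities. In the fault tolerant problem (TFLP), demand point $j$ pays for connections to $r_j$ distinct open facilities, so that it is still served when some of them fail. We assume throughout that the distances are metric. A *$\rho$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum.

For the UFLP, Charikar and Guha [4] obtained the factor 1.853 by adding scaling and greedy improvement to a primal-dual algorithm. The greedy algorithm of Jain, Mahdian and Saberi [9] has guarantee 1.61, which Mahdian, Ye and Zhang [13] lowered to 1.52. Recently Hajiaghayi, Mahdian and Mirrokni [7], building on a $k$-median result of OpenAI, reached the hardness threshold $1.463\ldots$ of Guha and Khuller [5].

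For the TFLP with arbitrary requirements, Jain and Vazirani [10] gave a logarithmic guarantee, and Guha, Meyerson and Munagala [6] gave a constant one. Byrka, Srinivasan and Swamy [3] obtained 1.725 by laminar clustering and randomized dependent rounding.

For equal requirements $r_j=r$, Bumb and Kern [2] extended the method of [4] and stated the guarantee 1.85. Jain et al. [8, Section 8.4] report that the factor 1.61 carries over to this case, and Swamy and Shmoys [14] obtained 1.52; see also [12]. These last two bounds rest on estimates for an infinite family of factor-revealing linear programs. Such estimates can be avoided by combining an elementary factor 2 inequality for the greedy algorithm with greedy improvement, which gives about 1.57 (for $r=1$, apply [7, Theorem 2.1]). That route, the shortest we know of in the literature, still needs a second algorithm and a logarithmic estimate of its progress.

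We show that the second algorithm can be dropped. With the opening costs scaled by $\delta$, the greedy algorithm already stops at a solution that no additional facility improves under the scaled costs. This bounds its service cost. Adding that bound to the factor 2 inequality gives the guarantee $\max\{\delta,1+1/\delta\}$. Taking $\delta=1.62$ proves the result of [2] with a different algorithm and a smaller constant. We do not improve on the factor 1.52.

The ingredients have the following sources.

- The algorithm is that of [9], in the fault tolerant form of [8, 14].
- The factor 2 inequality (Lemma 2) is known from [8, 9, 14]. The averaging in Lemma 1 is the usual argument for it when $r=1$; see also [15, Section 9.4].
- Lemma 3 is the standard bound on the service cost of a local optimum [1, 4, 11]. Fault tolerant versions appear in [2, 6].
- Balancing two bounds by scaling goes back to [4].

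Our contribution is the direct combination of Lemmas 2 and 3, which we have not seen elsewhere, and a proof of Lemma 2 in which one potential replaces the $r$ dual variables per demand point. Everything we use is proved below.

## 2 The problem with equal connectivity requirements

Let $F$ be the set of facilities, $D\neq\emptyset$ the set of demand points, and $r$ an integer with $1\le r\le |F|$. The opening costs $f_i$ and the distances $c_{ij}$ are nonnegative rationals. The distances come from a metric space in which facilities and demand points may share locations. We write $a^+=\max\{a,0\}$.

For $S\subseteq F$ let $f(S)=\sum_{i\in S}f_i$. If $|S|\ge r$, the *service cost* $c(S)$ is the sum, over all $j\in D$, of the $r$ smallest distances $c_{ij}$ with $i\in S$. The task is to minimize $f(S)+c(S)$. Call the minimum $C_{OPT}$.

We compare our solution with a fixed but arbitrary pair $(x,y)$ satisfying

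$$\sum_{i\in F}x_{ij}=r,\qquad 0\le x_{ij}\le y_i\le 1\qquad (i\in F,\ j\in D). \tag{1}$$

Put $f(y)=\sum_i f_iy_i$ and $c(x)=\sum_{i,j}c_{ij}x_{ij}$, and let $C_{LP}$ be the minimum of $f(y)+c(x)$ subject to (1). The incidence vectors of the connections and facilities of an optimal solution satisfy (1), so $C_{LP}\le C_{OPT}$. The pair $(x,y)$ appears only in the analysis.

## 3 A 2-approximation algorithm

Imagine that at time $t\ge0$ there are, besides the set $S$ of open facilities, $r$ free dummy facilities at distance $t$ from every demand point. Formally, the *list* of $j$ consists of the numbers $c_{ij}$, $i\in S$, and $r$ copies of $t$. Let $v_j=v_j(S,t)$ be its $r$-th smallest entry. Let $c(S,t)$ be the sum, over all $j$, of the $r$ smallest entries of the list of $j$.

An entry smaller than $v_j$ that is added to the list displaces $v_j$ from the $r$ smallest. Hence opening a facility $i\notin S$ lowers $c(S,t)$ by exactly

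$$g_i(S,t)=\sum_{j\in D}(v_j-c_{ij})^+ .$$

Like each $v_j$, this quantity is continuous and nondecreasing in $t$, and it does not increase when $S$ grows.

For any $i\in F$ and $j,k\in D$, the triangle inequality shows that each entry in the list of $j$ exceeds the corresponding entry for $k$ by at most $c_{ij}+c_{ik}$. The same then holds for the $r$-th smallest entries:

$$v_k\ge v_j-c_{ij}-c_{ik}. \tag{2}$$

Finally, the number of dummies used by $j$ is

$$u_j=\bigl(r-|\{i\in S: c_{ij}<t\}|\bigr)^+ .$$

Call $j$ *active* if $u_j>0$, or equivalently if $v_j=t$. As $S$ and $t$ grow, a demand point that has become inactive stays inactive.

The algorithm has a rational parameter $\delta\ge1$.

> LET $S=\emptyset$ and $t=0$.
>
> WHILE $g_i(S,t')=\delta f_i$ for some $i\notin S$ and some $t'\ge t$ DO
>
> &emsp;raise $t$ to the least such $t'$, and add one corresponding $i$ to $S$.
>
> RETURN $\bar S=S$.

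In the analysis we raise $t$ continuously, and let it go on to infinity after the last opening. The pairs $(S,t)$ passed through are the *states* of the run, ordered as they occur. All $g_i$ start at zero, vary continuously with $t$, and do not increase at an opening. Therefore every state satisfies

$$g_i(S,t)\le\delta f_i\qquad\text{for all } i\notin S. \tag{3}$$

If $|S|<r$, then some facility $i$ is closed and $g_i(S,t)\to\infty$ as $t\to\infty$, so the loop continues. Thus $|\bar S|\ge r$. For large $t$, no demand point is active and $c(\bar S,t)=c(\bar S)$.

For $i\in F$ and $j\in D$, let $b_{ij}$ be the time of the *last state in which $i$ is closed and $j$ is active*. This state exists: the condition holds at $(\emptyset,0)$, fails for large $t$, and defines a closed set of times for each of the finitely many sets $S$ in the run.

**Lemma 1** *Every facility $i$ satisfies $\sum_{j\in D}(b_{ij}-2c_{ij})^+\le\delta f_i$.*

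**Proof.** Number the demand points with $b_{ij}>2c_{ij}$ as $1,\dots,m$, in the order of the states defining the $b_{ij}$, with ties broken arbitrarily. We may assume $m\ge1$.

Consider the state defining $b_{ij}$. The points $k=j,\dots,m$ are active in it, so they have $v_k=b_{ij}$. For $k<j$, inequality (2) gives $v_k\ge b_{ij}-c_{ij}-c_{ik}$. Since $i$ is closed, (3) yields

$$\delta f_i\ \ge\ \sum_{k=1}^m(v_k-c_{ik})\ \ge\ m\,b_{ij}-\sum_{k=1}^m c_{ik}-\sum_{k<j}(c_{ij}+c_{ik}). \tag{4}$$

Sum (4) over $j=1,\dots,m$. Each index belongs to $m-1$ pairs $k<j$, so

$$m\,\delta f_i\ \ge\ m\sum_{j=1}^m b_{ij}-(2m-1)\sum_{j=1}^m c_{ij}\ \ge\ m\sum_{j=1}^m(b_{ij}-2c_{ij}).\qquad\blacksquare$$

**Lemma 2** $\ \delta f(\bar S)+c(\bar S)\le\delta f(y)+2c(x)$.

**Proof.** The potential $\delta f(S)+c(S,t)$ starts at $0$ and eventually equals $\delta f(\bar S)+c(\bar S)$. Opening $i$ leaves it unchanged, because $g_i=\delta f_i$ at that moment. Between openings it is continuous and piecewise linear in $t$, with slope $\sum_j u_j$. Hence

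$$\delta f(\bar S)+c(\bar S)=\sum_{j\in D}\int_0^\infty u_j\,dt .$$

Suppose that $j$ is active in the state $(S,t)$. By the definition of $b_{ij}$, every $i$ with $\max\{b_{ij},c_{ij}\}<t$ is open, and it has $c_{ij}<t$. So there are at most $r-u_j$ such facilities. Since $x_{ij}\le1$ and $\sum_i x_{ij}=r$, it follows that

$$u_j\ \le\sum_{i:\ \max\{b_{ij},c_{ij}\}\ge t}x_{ij}.$$

This also holds when $j$ is inactive, as then $u_j=0$. Now integrate over $t$, and use $\max\{b_{ij},c_{ij}\}\le 2c_{ij}+(b_{ij}-2c_{ij})^+$ and $x_{ij}\le y_i$:

$$\delta f(\bar S)+c(\bar S)\ \le\ \sum_{i,j}x_{ij}\max\{b_{ij},c_{ij}\}\ \le\ 2c(x)+\sum_{i\in F}y_i\sum_{j\in D}(b_{ij}-2c_{ij})^+ .$$

By Lemma 1, the last term is at most $\delta f(y)$. ∎

**Running time**

Let $n=|F|+|D|$. For fixed $S$ we have $v_j=\min\{t,d_j\}$, where $d_j$ is the $r$-th smallest distance from $j$ to $S$, or $\infty$ if $|S|<r$. So $g_i(S,\cdot)$ is piecewise linear, with breakpoints among the $c_{ij}$ and $d_j$. Sorting and scanning these for each $i$ finds the next opening, or shows that there is none, in $O(n^2\log n)$ operations. There are at most $|F|$ openings.

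Each new value of $t$ equals $\delta f_i$ plus a signed sum of at most $2|D|$ distances, all divided by a positive integer at most $|D|$. The numbers therefore have polynomial size. Together with Lemma 2 this gives

**Theorem 1** *For the metric TFLP with equal requirements, the algorithm finds in $O(n^3\log n)$ arithmetic operations a feasible set $\bar S$ such that $\delta f(\bar S)+c(\bar S)\le\delta f(y)+2c(x)$ for every $(x,y)$ satisfying (1). For $\delta=1$ it is a 2-approximation algorithm.*

## 4 Improved performance guarantee

We keep the algorithm and only choose a larger $\delta$. The one further fact we need comes from (3) at the end of the run.

**Lemma 3** $\ c(\bar S)\le\delta f(y)+c(x)$.

**Proof.** Take a state $(\bar S,t)$ with $t$ larger than all the $c_{ij}$. Then $v_j$ is the $r$-th smallest distance from $j$ to $\bar S$, so the service cost of $j$ equals $rv_j-\sum_{i\in\bar S}(v_j-c_{ij})^+$. By (1),

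$$rv_j=\sum_{i\in F}x_{ij}v_j\ \le\ \sum_{i\in F}x_{ij}c_{ij}+\sum_{i\in\bar S}(v_j-c_{ij})^++\sum_{i\notin\bar S}y_i(v_j-c_{ij})^+ .$$

Subtract the middle sum on the right from both sides and add over $j$. This gives $c(\bar S)\le c(x)+\sum_{i\notin\bar S}y_i\,g_i(\bar S,t)$, and (3) completes the proof. ∎

Add $\delta-1$ times the inequality of Lemma 3 to that of Lemma 2. The result is

$$\delta\bigl(f(\bar S)+c(\bar S)\bigr)\ \le\ \delta^2f(y)+(\delta+1)\,c(x).$$

If $\delta^2\ge\delta+1$, that is, if $\delta\ge(1+\sqrt5)/2=1.618\ldots$, we conclude that $f(\bar S)+c(\bar S)\le\delta\,(f(y)+c(x))$. Minimizing over $(x,y)$ gives the main result.

**Theorem 2** *Fix a rational $\delta\ge(1+\sqrt5)/2$. On every instance of the metric TFLP with equal connectivity requirements, the algorithm returns in deterministic polynomial time a solution of cost at most $\delta\,C_{LP}\le\delta\,C_{OPT}$. With $\delta=1.62$ it is a 1.62-approximation algorithm, and in particular a 1.85-approximation algorithm.*

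**Remark** The proof also covers arbitrary demands $w_j>0$. Give the term of $j$ the weight $w_j$ in every sum over demand points. In Lemma 1 the factor $m$ becomes $W=\sum_{j\le m}w_j$, and the pairs contribute $\sum_{k<j}w_jw_k(c_{ij}+c_{ik})\le W\sum_{j\le m}w_jc_{ij}$. The other steps are unchanged.

**Tight example**

The factor $\delta$ in Theorem 2 cannot be lowered for this algorithm, for any $r$. Take a single demand point. At its location put $r-1$ free facilities and one facility of opening cost 1. Put one more free facility at distance $\delta-\varepsilon$, where $0<\varepsilon<\delta-1$.

The $r$ free facilities open at time 0. From then on the remaining facility has $g_i\le\delta-\varepsilon$, so it stays closed. The algorithm pays $\delta-\varepsilon$, whereas $C_{OPT}=1$.

## 5 Discussion

Both halves of the proof come from the invariant (3). During the run it bounds the scaled total cost, and at the end of the run it bounds the service cost. The golden ratio is the scaling factor at which the resulting coefficients of $f(y)$ and $c(x)$ agree.

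Equality of the requirements is needed only in (2), which compares entries of the same rank in two lists. With unequal requirements, (2) can fail. We do not know whether a comparably simple algorithm and proof give a constant guarantee in that case.

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM Journal on Computing 33 (3) (2004) 544-562.

[2] A. Bumb and W. Kern. A 1.85-approximation algorithm for the fault tolerant facility location problem with equal connectivity requirements. Manuscript, University of Twente.

[3] J. Byrka, A. Srinivasan and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm, in: Proceedings of IPCO, 2010, pp. 244-257.

[4] M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. SIAM Journal on Computing 34 (4) (2005) 803-824.

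[5] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. Journal of Algorithms 31 (1) (1999) 228-248.

[6] S. Guha, A. Meyerson and K. Munagala. Improved algorithms for fault tolerant facility location, in: Proceedings of SODA, 2001, pp. 636-641.

[7] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. Journal of the ACM 50 (6) (2003) 795-824. Section numbers refer to arXiv:cs/0207028.

[9] K. Jain, M. Mahdian and A. Saberi. A new greedy approach for facility location problems, in: Proceedings of STOC, 2002, pp. 731-740.

[10] K. Jain and V. V. Vazirani. An approximation algorithm for the fault tolerant metric facility location problem, in: Proceedings of APPROX, LNCS Vol. 1913, 2000, pp. 177-183.

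[11] M. R. Korupolu, C. G. Plaxton and R. Rajaraman. Analysis of a local search heuristic for facility location problems, in: Proceedings of SODA, 1998, pp. 1-10.

[12] K. Liao and H. Shen. Unconstrained and constrained fault-tolerant resource allocation. arXiv:1106.2294, 2011.

[13] M. Mahdian, Y. Ye and J. Zhang. Approximation algorithms for metric facility location problems. SIAM Journal on Computing 36 (2) (2006) 411-432.

[14] C. Swamy and D. B. Shmoys. Fault-tolerant facility location. ACM Transactions on Algorithms 4 (4) (2008).

[15] D. P. Williamson and D. B. Shmoys. The Design of Approximation Algorithms. Cambridge University Press, 2011.
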